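# The time needed to learn against trembling opponents with bounded memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many rounds it takes to meet the Targeted Group Optimality and Safety criteria of Vu, Powers and Shoham against opponents with bounded memory. Consider a repeated game with $n$ players and $m$ actions each, in which up to $r$ opponents react to the last $k$ outcomes and play every action with probability at least $\lambda$. The time originally given for this class is doubly exponential in $k$. We show that the optimal time is $(m^n/\beta^r)^{k+o(k)}$, where $\beta=1-(\sqrt{1-(m-1)\lambda}-\sqrt\lambda)^2$. The factor $m^{nk}$ counts the situations to be learned, and $\beta^{-rk}$ is how long such opponents can hold a grudge. We give an algorithm that meets both criteria in this time. We then construct opponents that force every algorithm to pay the product of the two factors.

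## 1. INTRODUCTION

Vu, Powers and Shoham [11] divide the players of a repeated game into copies of a learning algorithm (self-agents), members of a target class, and unconstrained players. They ask the self-agents to reach a Pareto-optimal outcome when nobody is unconstrained. They also ask each self-agent to secure, in all cases, what it could guarantee if it knew the targets' strategies. For targets with memory $k$, they observe that a learning period exponential in $k$ is unavoidable, and they outline an algorithm whose period depends on $(1/\lambda)^{m^{nk}}$.

The parameter $\lambda$, the smallest probability that a target gives to any action, matters because an opponent that remembers its own moves can use them to renew its memory. Without trembles it can punish one unlucky move forever, and the criteria cannot in general be met. With trembles every punishment ends. We ask how long a punishment can last, and how many such punishments a learner can be forced to suffer. The answer is expressed through

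$$p=1-(m-1)\lambda,\qquad \beta=2\sqrt{p\lambda}+(m-2)\lambda=1-(\sqrt p-\sqrt\lambda)^2 .$$

**Length of a grudge:** *Against $r$ targets, no past event costs more than about $\beta^{-rk}$ rounds of payoff.*

**Time to learn:** *The criteria can be met after about $m^{nk}\beta^{-rk}$ rounds, and no sooner.*

For small $\lambda$ we have $\beta\approx2\sqrt\lambda$. The natural guess $\lambda^{-rk}$, the wait for trembles to overwrite the targets' whole memory, therefore has roughly twice the correct exponent. With three players, two targets, two actions and $\lambda=0.1$, each further round of memory multiplies the learning time by about $22.2$, where that guess gives $800$.

After reviewing earlier work, we bound the length of a grudge and state the main theorem in Section 3. Section 4 gives the algorithm and Section 5 the lower bound.

Throughout, each of $n\ge2$ players has actions $[m]=\{1,\dots,m\}$, with $m\ge2$, and a reward function $R_i:A\to[0,1]$, where $A=[m]^n$. Actions are observed. The game, including the numbering of players and actions, is known to all. The *window* is the list of the last $k$ outcomes. A *target strategy* $F_j$ maps each window to a distribution giving every action probability at least $\lambda$, where $0<\lambda<1/m$. It assumes a default past at the start of the game.

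Self-agents and targets randomize privately and independently, while unconstrained players may collude. Roles are not announced. At most $r$ players are targets, where $1\le r\le n-1$. Taking $r=n-1$ imposes no restriction.

## 2. RELATED WORK

The target class comes from Powers and Shoham [9], who treated two players, and was carried to $n$ players in [11]. Chakraborty and Stone [3] learn against memory-bounded opponents by treating windows as the states of a Markov decision process. Their algorithm converges to a stage-game equilibrium in self-play and protects the ordinary security value.

For general decision processes, Jaksch, Ortner and Auer [7] bound regret through the diameter. Zhang and Ji [14] and Boone and Zhang [2] obtain, for long horizons, the optimal dependence on the number of states and the span of the bias. Wei, Hong and Lu [12] treat stochastic games, with bounds that become nontrivial after a time at least quadratic in the number of states. These results leave open how large the span can be for our opponents. Their lower bounds also do not transfer, since the hard instances use freely designed states and transitions, while a trembling opponent has only a noisy record of recent play.

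The closest lower bound we know is due to Masoumian and Wright [8]. For two players and $m\ge3$ they prove regret $\Omega(k^{-1}\sqrt{m^{2(k-1)}T})$ over $T$ rounds against memory-$k$ opponents. This accounts for the number of windows, but not for the duration of punishments. Skorski [10] studies the related passive problem of estimating a binary source with finite memory.

We borrow several ideas. The number $\ln(1/\beta)$ is a Chernoff information [4], and Lemma 1 is a finite form of the known fact that adaptivity does not improve the error exponent for distinguishing two channels [6]. Long-lived conventions sustained by bounded memory and upset by trembles are familiar from Young [13]. Our algorithm combines the modular design of [11], optimism [7], selection among strategies by their record over long trials [5], and Frank–Wolfe steps for a concave objective [1]. Our contribution is the exact exponent and the opponents that attain it.

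## 3. THE CRITERIA AND THEIR TIME SCALE

Fix a set $B$ of at most $r$ targets with strategies $F$, a disjoint set $C$ of players, and a reward $u:A\to[0,1]$. Let $V_H(h)$ be the value of the $H$-round zero-sum game from window $h$ in which $C$, acting as one player, maximizes the total of $u$, and the remaining non-targets minimize it. We first show that $h$ has a bounded effect on this value.

Let $\pi^+=(p,\lambda,\dots,\lambda)$ and $\pi^-=(\lambda,p,\lambda,\dots,\lambda)$. The *score* $\xi(a)$ is $1$ for action 1, $-1$ for action 2, and $0$ otherwise.

LEMMA 1. *Let $P,P'$ be laws on $[m]^N$ under which every symbol has conditional probability at least $\lambda$ after every prefix. Then $\sum_y\min(P(y),P'(y))\ge\sqrt\lambda\,\beta^N/(N+1)$.*

PROOF. For $x,x'\ge0$ put
$$f_N(x,x')=\sum_{y\in[m]^N}\min\Big(x\prod_t\pi^+(y_t),\;x'\prod_t\pi^-(y_t)\Big).$$
This function is concave and positively homogeneous, and $f_N\le f_{N-1}$. We show by induction that $\sum_y\min(xP(y),x'P'(y))\ge f_N(x,x')$. The case $N=0$ is trivial.

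If the first symbol has laws $\pi$ and $\pi'$, the left side is at least $\sum_a f_{N-1}(x\pi(a),x'\pi'(a))$. This is concave in $(\pi,\pi')$, so it is smallest at a pair of vertices of the simplex of distributions with all entries at least $\lambda$. Equal vertices give $f_{N-1}(x,x')$ and distinct vertices give $f_N(x,x')$. This completes the induction.

Now let $q=\sqrt{\pi^+\pi^-}/\beta$ and $\rho=\sqrt{p/\lambda}$. Then $q$ is a distribution and $\pi^\pm=\beta q\rho^{\pm\xi}$. Hence $f_N(1,1)=\beta^N E\rho^{-|Z|}$, where $Z$ is the total score of $N$ independent draws from $q$. Given that $j$ scores are nonzero, their signs are fair and independent, so $|Z|\le1$ with probability at least $1/(j+1)$. Finally, $1/\rho\ge\sqrt\lambda$. $\square$

LEMMA 2. *Let $D=k(rk+1)\lambda^{-1/2}\beta^{-rk}$. There is a number $V=V(C,B,u)$ with $|V_H(h)-HV|\le D$ for all $H$ and $h$.*

PROOF. Write $\mathrm{sp}$ for maximum minus minimum over windows. For $H\le k$ we have $\mathrm{sp}(V_H)\le k$. For $H>k$, let $W(h)$ be the value of the $k$-round game from $h$ whose only payoff is $V_{H-k}$ of the final window. Then $W\le V_H\le W+k$.

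Take a strategy optimal for the maximizer from $h$ and one optimal for the minimizer from $h'$, both viewed as functions of the play in these $k$ rounds. Then $W(h)-W(h')$ is at most the difference between this pair's expected payoffs from $h$ and from $h'$. Write both strategies as mixtures of pure ones. For each pure pair, the final window is a function of the targets' at most $rk$ actions, and it is the same function from either start. Lemma 1 bounds the total variation distance between the two laws of those actions by $1-k/D$. Thus
$$\mathrm{sp}(V_H)\le k+(1-k/D)\,\mathrm{sp}(V_{H-k}),$$
and $\mathrm{sp}(V_H)\le D$ by induction.

The sequence $\max V_H$ is subadditive and $\min V_H$ is superadditive. They therefore have a common growth rate $V$, with $\min V_H\le HV\le\max V_H$. $\square$

The guaranteed value of [11] is $V_g(i)=V(\{i\},B,R_i)$, where $B$ is the actual set of targets.

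When nobody is unconstrained, consider the compact convex set of expected average payoff vectors that the self-agents can jointly obtain in $H$ rounds from $h$. Apply Lemma 2 to the rewards $\sum_i\eta_iR_i$ with $\|\eta\|_1=1$, shifted into $[0,1]$. Comparing support functions shows that this set is within Hausdorff distance $D/H$ of a fixed compact convex set $\mathcal W$. Distances between payoff vectors are in the maximum norm. A *PO outcome* is a Pareto-maximal point of $\mathcal W$.

An algorithm meets the criteria *after $\tau$ rounds* if, for every assignment of roles and opposing strategies and every $t>\tau$, the average payoffs over the first $t$ rounds satisfy the following with probability at least $1-\delta$.

**Safety:** *Each self-agent $i$ receives at least $V_g(i)-\epsilon$.*

**Targeted Group Optimality:** *If nobody is unconstrained, the self-agents' payoff vector is also within $\epsilon$ of a PO outcome.*

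Let $\tau^*(k)$ be the least $\tau$ for which this is possible in every game, the parameters being known to the algorithm.

THEOREM 1. *Fix $n,m,r,\lambda$, and fix $0<\epsilon<1-m\lambda$ and $0<\delta<1$. For all large $k$,*
$$e^{-2k^{6/7}}\Big(\frac{m^n}{\beta^r}\Big)^k\;\le\;\tau^*(k)\;\le\;k^{O(1)}\Big(\frac{m^n}{\beta^r}\Big)^k .$$

The two inequalities follow from Theorems 3 and 2 below.

## 4. OPTSTRATEGY: AN ALGORITHM FOR TREMBLING OPPONENTS

### 4.1 Algorithm Description

Assume $\epsilon<1$, and put $K=32(n+1)/\epsilon^2$, $L=n(1+K)$, $\gamma=\epsilon/(14L)$ and $S=m^{nk}$. An *episode* has $H=\lceil4D/\gamma\rceil$ rounds. A *block* has $J_0$ episodes, or $T_0=J_0H$ rounds. The integers $J_0,J_1,J$ are chosen in the proof. All copies break ties by the same rule. There are four modules.

- **Signal:** Play action 1 for $\tau_1=k+\lceil\lambda^{-1}\ln(2n/\delta)\rceil$ rounds. Let $\hat C$ be the set of players who did so throughout.

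- **Learn$(C,B,u)$:** This lasts one block. Before each episode, let $N(h)$ count the visits to window $h$ so far in the block, and let $\hat F_j(a|h)$ be the observed frequencies. With $\ell=\ln(8nmST_0/\gamma)$, call a profile $\tilde F$ of target strategies for $B$ *plausible* if
$$N(h)\big(\tilde F_j(a|h)-\hat F_j(a|h)\big)^2\le\ell$$
for all $j\in B$, all $a$, and all visited $h$. Choose a plausible profile maximizing $V_H$ at the current window, or any profile if none is plausible. Play an optimal $H$-round strategy for it. If $C\cup B$ contains every player, choose this strategy pure, so that $C$ needs no shared randomness.

- **Secure:** In each block, agent $i$ picks a set $B'$ of at most $r$ other players and runs Learn$(\{i\},B',R_i)$. It first tries every such set $J_1$ times. It then always picks the set with the highest average payoff in this run of Secure.

- **Improve:** Given a vector $b$, define
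$$\Phi(w)=\sum_{i\in\hat C}\Big(w_i-\tfrac K2\max(b_i-w_i,0)^2\Big).$$
Let $w^j$ be the average payoff vector of $\hat C$ over the first $j$ blocks of this module, with $w^0=b$. In block $j+1$, run Learn with $C=\hat C$, with $B$ its complement, and with $u=\sum_i\eta_iR_i$, where $\eta=\nabla\Phi(w^j)/\|\nabla\Phi(w^j)\|_1$.

Agent $i$ runs Signal and then runs Secure for $J$ blocks. It takes $b$ to be the average payoff vector of $\hat C$ over those blocks and starts Improve. If $w_i^j<b_i-\epsilon/4$ for some $j\ge J$, it leaves Improve and runs Secure afresh forever.

### 4.2 Analysis

THEOREM 2. *OptStrategy meets both criteria after*
$$m^{nk}\beta^{-rk}\cdot\mathrm{poly}\big(k,2^n,m,1/\lambda,1/\epsilon,\ln(1/\delta)\big)$$
*rounds. With probability at least $1-\delta$, the guarantees hold at all later times simultaneously.*

PROOF. We begin with a single block.

LEMMA 3. *There is a choice $J_0=S\cdot\mathrm{poly}(k,n,m,1/\lambda,1/\gamma)$ with the following property. If $B$ consists of at most $r$ targets, then after any history, and whatever the players outside $C\cup B$ do, Learn$(C,B,u)$ has expected average reward at least $V(C,B,u)-\gamma$.*

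*Proof.* By Hoeffding's inequality and a union bound over $h,j,a$ and visit counts, the true profile $F$ is plausible throughout the block except with probability $\gamma/4$.

Condition on the start of an episode at which $F$ is plausible, and let $\tilde F$ be the chosen profile. Since relative entropy is at most the $\chi^2$ divergence,
$$\mathrm{KL}\big(F(\cdot|h)\,\|\,\tilde F(\cdot|h)\big)\le\frac1\lambda\sum_{j,a}\big(F_j(a|h)-\tilde F_j(a|h)\big)^2\le\frac{c}{N(h)+1},\qquad c=\frac{8nm\ell}\lambda .$$

Let $X=\sum_t1/(N(h_t)+1)$, summed over the windows $h_t$ of the episode, and let $x=E_F\min(X,1)$. Stop recording the play just before the first round that would take this sum above 1. Keep the behavior strategies of the non-targets fixed. By the chain rule, the relative entropy between the laws of the record under $F$ and $\tilde F$ is at most $cx$.

Let $U$ be the episode's average reward. Put $U^*=U$ if $X\le1$, and $U^*=1$ otherwise. Then $U^*$ is a function of the record and $U^*\ge U$. Pinsker's inequality gives
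$$E_FU\ge E_FU^*-x\ge E_{\tilde F}U^*-\sqrt{cx}-x\ge V-\gamma/4-2\sqrt{cx}.$$
The last step uses the optimistic choice of $\tilde F$ and Lemma 2.

An episode raises $\sum_h\log_2(N(h)+1)$ by at least $\log_2(1+X)\ge\min(X,1)$. The quantities $\min(X,1)$ therefore total at most $S\log_2(T_0+1)$ over the block. By Jensen's inequality, the block's expected average is at least
$$V-\gamma/2-2\sqrt{cS\log_2(T_0+1)/J_0}.$$
It suffices that $J_0\ge16cS\log_2(T_0+1)/\gamma^2$. The right side is polylogarithmic in $J_0$, so there is a solution of the stated size. $\square$

Choose the least $J_1$ with $2\sum_{j\ge J_1}e^{-j\gamma^2/2}\le\delta/(10n)$, and the least $J\ge2^nJ_1/\gamma$ with $(1+\ln J)/J\le\gamma$. Call an adapted sequence in $[0,1]$ *regular* if, for every $j\ge J_1$, the mean of its first $j$ terms is within $\gamma$ of the mean of their conditional expectations. By Azuma's inequality this fails with probability at most $\delta/(10n)$.

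We use at most $5n$ such sequences below and assume that all are regular. We also assume that $\hat C$ contains no target, which fails with probability at most $n(1-\lambda)^{\tau_1}\le\delta/2$.

*Safety.* In a run of Secure, Lemma 3 and regularity keep the average of the true target set at or above $V_g(i)-2\gamma$ once it has had $J_1$ trials. Any set picked after the initial trials has at least this average when it is picked. There are fewer than $2^n$ sets, so the first $j$ block averages total at least $j(V_g(i)-2\gamma)-2^nJ_1$. In particular, $b_i\ge V_g(i)-3\gamma\ge V_g(i)-\epsilon/4$.

By the rule for leaving, the first $j$ block averages in Improve total at least $j(b_i-\epsilon/4)-J$. The agent's total reward by any round $t$ is therefore at least
$$t\,(V_g(i)-\epsilon/2)-\tau_1-(3J+1)T_0 .$$
Safety follows with $\tau=\lceil2(\tau_1+(3J+1)T_0)/\epsilon\rceil$, which has the claimed size.

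*Targeted Group Optimality.* Suppose nobody is unconstrained, so that $\hat C$ is the set of self-agents. On the unit cube, $\Phi$ is concave and $K$-smooth, its partial derivatives are at least 1, and $\|\nabla\Phi\|_1\le L$. Let $w^*$ maximize $\Phi$ on $\mathcal W$, and let $z^j$ be the average payoff vector in block $j$ of Improve. Smoothness and concavity give
$$(j+1)\Phi(w^{j+1})\ge j\Phi(w^j)+\Phi(w^*)+\langle\nabla\Phi(w^j),z^{j+1}-w^*\rangle-\frac L{j+1}.$$
As long as nobody has left, the inner product has conditional mean at least $-\gamma L$ by Lemma 3. Summing, and using regularity of $\langle\nabla\Phi(w^j),z^{j+1}\rangle/L$, we obtain
$$\Phi(w^j)\ge\Phi(w^*)-3\gamma L\qquad(j\ge J).$$

Each block's conditional mean payoff vector is within $D/T_0\le\gamma$ of $\mathcal W$. By convexity and regularity of each coordinate, both $b$ and $w^j$, for $j\ge J$, are within $2\gamma$ of $\mathcal W$. Hence $\Phi(w^j)\ge\Phi(b)-5\gamma L\ge-1$. Since $\frac K2(\epsilon/4)^2=n+1$, this forces $w_i^j\ge b_i-\epsilon/4$ for every $i$. Thus nobody ever leaves.

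Take $v\in\mathcal W$ within $2\gamma$ of $w^j$, and a PO outcome $v'\ge v$. Then $\|v'-v\|_1\le\Phi(v')-\Phi(v)\le5\gamma L$, so $w^j$ is within $7\gamma L=\epsilon/2$ of $v'$. For $t>\tau$, at least $J$ blocks of Improve are complete, and the complete blocks cover all but an $\epsilon/2$ fraction of the rounds. The criterion follows. $\square$

## 5. PAROLE: OPPONENTS THAT ATTAIN THE BOUND

Opponents that follow the majority of their own recent moves have a friendly mood and a hostile mood, each lasting about $\beta^{-rk}$ rounds. We put a narrow band between the two moods. Crossing it from the hostile side takes many rounds of correct answers to questions about the window. Most questions force the self-agents to copy old random moves, so that they cannot steer the window to one they have seen before. The remaining questions have secret answers.

### 5.1 Description of the Opponents

Asymptotic notation in this section refers to $k\to\infty$, with constants depending on $n,m,r,\lambda$. Players $1,\dots,s$, where $s=n-r$, are self-agents and the others are targets. Every player receives 1 when player $n$ plays action 1, and 0 otherwise. Put
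$$\theta=k^{4/5},\qquad\theta'=\theta-k^{11/20},\qquad\sigma=\sqrt k\ln k,\qquad\kappa=k-1,\qquad d=\lceil\tfrac16\log_mk\rceil .$$

The *context* $c_t$ consists of the outcomes of rounds $t-\kappa,\dots,t-1$. It is a *query* if player $n$ played action 1 in each of its last $d$ rounds. The *answer* in round $t$ is the self-agents' joint action. Fix a secret table $\varphi:A^\kappa\to[m]^s$. At a query the correct answer is $\varphi(c_t)$. Otherwise it is the *copy*, in which each self-agent $i$ plays what player $i+1$ played in round $t-\kappa$.

Let $\xi_t$ be the sum of the targets' scores in round $t$, and let $Z_t=\xi_{t-k}+\dots+\xi_{t-1}$. The *band* is $[-\theta,\theta']$. For $z$ in the band define
$$\nu_z(a)=\frac1m+\frac{z\,\xi(a)}{2rk}.$$
In round $t$ each target draws independently from a distribution chosen as follows.

- **Friendly:** If $Z_t>\theta'$, use $\pi^+$.
- **Neutral:** If $Z_t$ is in the band and the answer in round $t-1$ was correct, use $\nu_{Z_t}$.
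- **Hostile:** Otherwise use $\pi^-$.

In the default past everyone played action 1. For large $k$ this is a target strategy. With $\mu=r(p-\lambda)$, the conditional mean of $\xi_t$ in the three cases is $\mu$, $Z_t/k$ and $-\mu$.

### 5.2 Analysis

THEOREM 3. *For every $\varphi$, the PO outcome gives each self-agent at least $p-o(1)$. Let $T=\lceil e^{-2k^{6/7}}(m^n/\beta^r)^k\rceil$. For every joint strategy of the self-agents there is a $\varphi$ against which their average payoff over $T$ rounds is at most $\lambda+o(1)$, with probability $1-o(1)$. This holds even if they are centrally controlled and know everything except $\varphi$.*

The error terms are uniform over strategies and tables. Since $p-\lambda=1-m\lambda$, this gives the lower bound in Theorem 1. When $r=n-1$ it applies to Safety alone.

PROOF. We first set up the estimates used in the lemmas.

For $0\le z\le\theta$, let $q_z$ be the law of a hostile round, exponentially tilted by its score to have mean $-z/k$. Let $I(z)$ be $k$ times the relative entropy of $q_z$ with respect to the hostile law. The tilting parameter equals $-I'(z)$ and is $\ln\rho+o(1)$. Also $I(0)=rk\ln(1/\beta)$. Consequently
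$$e^{-I(\theta)}=\beta^{rk}e^{O(\theta)},\qquad I(\theta')-I(\theta)=\Theta(k^{11/20}).\tag{1}$$
For $k$ independent hostile rounds, and any event $\mathcal E$ on which their total score is at least $-z$, the likelihood ratio gives
$$\Pr(\mathcal E)\le e^{-I(z)}q_z^{\otimes k}(\mathcal E).\tag{2}$$

A time $t>k$ is *low* if $Z_u<-\theta$ for all $u\in[t-k,t]$, and *high* if $Z_u>\theta'$ for all these $u$. It is a *low exit* if $t-1$ is low and $t$ is not. High exits are defined likewise. A low exit needs $k$ hostile rounds with total score at least $-\theta$. By (2) and symmetry, for each $t$,
$$\Pr(\text{low exit at }t)\le e^{-I(\theta)},\qquad\Pr(\text{high exit at }t)\le e^{-I(\theta')}.\tag{3}$$

Put $\Delta=\frac12e^{-(n+2)}\theta$. A stretch of rounds is *calm* if, on every subinterval of at most $k$ rounds, the total score is within $\Delta$ of the sum of the conditional means. By Azuma's inequality, given $\varphi$ and any history, the next $(n+2)k$ rounds are calm except with probability $e^{-\Omega(k^{3/5})}$.

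LEMMA 4. *Fix $\varphi$ and any history.*

*(a) If all further answers are correct, a high time occurs within $k^2$ rounds with probability at least $e^{-I(\theta)-O(\sigma)}$.*

*(b) Whatever the answers, a low time occurs within $k^2$ rounds with probability at least $e^{-I(\theta')-O(\sigma)}$.*

*Proof.* Let $\Pi^-$ be the process that plays $k$ hostile rounds and then follows the rule as if every answer were correct. Define $\Pi^+$ in the same way with $k$ friendly rounds. With correct answers, each target's score is stochastically increasing in $Z_t$. An incorrect answer can only lower it. Coupling round by round, the scores in (a) dominate those of $\Pi^-$, and the scores in (b) are dominated by those of $\Pi^+$. It suffices to treat $\Pi^-$, since exchanging actions 1 and 2, and $\theta$ and $\theta'$, then treats $\Pi^+$.

Let $Q$ be the law of independent rounds arranged in three phases:

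1. $k$ rounds drawn from $q_{\theta-3\sigma}$;
2. rounds in which the targets use $\nu_z$, where $z$ starts at $-\theta+3\sigma$ and rises by $k^{-1/2}$ per round as long as $z\le\theta'-3\sigma$;
3. $2k$ rounds in which they use $\pi^+$.

This takes fewer than $k^2$ rounds. Let $\mathcal G$ be the event that every interval of at most $k$ rounds has score within $\sigma$ of its $Q$-mean. By Hoeffding's inequality, $Q(\mathcal G)\ge1-1/k$.

Until $\mathcal G$ is violated, the relative entropy of $Q$ with respect to $\Pi^-$ accumulates as follows. Phase 1 contributes at most $I(\theta-3\sigma)=I(\theta)+O(\sigma)$. In phase 2 we have $|Z_t-z|\le\sigma+\sqrt k\le2\sigma$, so $Z_t$ is in the band. Each of its $O(\theta\sqrt k)$ rounds contributes $O(\sigma^2/k^2)$, for a total of $o(\sigma)$. After $j$ rounds of phase 3,
$$Z_t\ge\theta'-5\sigma+\mu\min(j,k)/2 .$$
Only its first $O(\sigma)$ rounds can therefore contribute, each $O(1)$. On $\mathcal G$ the final time is high.

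Let $\hat\Pi$ follow $\Pi^-$ until $\mathcal G$ is violated and follow $Q$ afterwards. Then $\hat\Pi(\mathcal G)=\Pi^-(\mathcal G)$ and $\mathrm{KL}(Q\|\hat\Pi)\le I(\theta)+O(\sigma)$. Data processing gives
$$Q(\mathcal G)\ln\frac1{\hat\Pi(\mathcal G)}\le\mathrm{KL}(Q\|\hat\Pi)+\ln2 .$$
Since $I(\theta)=O(k)$, dividing by $Q(\mathcal G)$ adds only $O(1)$ to the bound. $\square$

LEMMA 5. *There is $L_1=e^{O(\theta)}$ such that, for every $\varphi$, every strategy and every $t>L_1$, the probability that $Z_t$ is in the band is at most $\beta^{rk}e^{O(\theta)}$.*

*Proof.* We show that, after any history, a low or high time occurs within $3k$ rounds with probability at least $e^{-O(\theta)}$. The next $k$ rounds are calm with probability at least $1/2$. Suppose $Z\le0$ after them, the other case being symmetric. Let $w=\lceil2\theta/(r-\mu)\rceil$. With conditional probability at least $\lambda^{rw}/2$, all targets then play action 2 for $w$ rounds and the following $k$ rounds are calm.

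Suppose the first $j\le k$ of these last rounds are hostile. If $w+j\le k$, the rounds that have left the window had total score at least $-(w+j)\mu-\Delta$, so
$$Z\le-w(r-\mu)+2\Delta<-\theta .$$
If $w+j>k$, then $Z\le-(k-w)\mu+\Delta<-\theta$. Induction on $j$ gives a low time.

We can thus choose $L_1=e^{O(\theta)}$ so that $[t-L_1,t]$ contains a low or high time except with probability $e^{-k^2}$. If it does, and $Z_t$ is in the band, there is an exit in $(t-L_1,t]$. Now apply (3) and (1). $\square$

From now on draw $\varphi$ uniformly at random and fix the self-agents' random choices, so that they are deterministic. Let
$$\Gamma_t=\{c_u:\ u<t,\ Z_{u+1}\text{ is in the band}\},\qquad M=m^{nk}e^{-k^{6/7}} .$$
The play before round $t$ determines $\Gamma_t$, and its likelihood depends on $\varphi$ only through the entries in $\Gamma_t$. Given that play and those entries, the other entries remain independent and uniform.

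A low exit at $t$ *dies* if there is a later low time $t'$ with $Z_u\le\theta'$ throughout $[t,t']$.

LEMMA 6. *For every $t$, the probability that $|\Gamma_t|\le M$ and $t$ is a low exit that does not die is at most $e^{-I(\theta)-\Omega(k^{3/5})}$.*

*Proof.* Call the window at $t$ *flat* if each of its intervals has score within $\Delta$ of $-\theta/k$ times its length. By (2) and Hoeffding's inequality, a low exit with a non-flat window has probability at most $e^{-I(\theta)-\Omega(k^{3/5})}$. By (3), so does a low exit whose next $(n+2)k$ rounds are not calm. Consider a low exit with neither defect.

*Step 1: the band is not crossed quickly.* Let $g_u=\max(Z_u+\theta,0)$. While $Z_u\le0$, the conditional mean of $\xi_u$ is at most $(g_u-\theta)/k$. Split the window at time $u$ into its parts before and after $t$. Provided $Z_v\le0$ for $t\le v<u$, flatness and calmness give
$$g_u\le2\Delta+\frac1k\sum_{t\le v<u}g_v .$$
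By induction, $g_u\le2\Delta(1+1/k)^{u-t}\le\theta$, and hence $Z_u\le0$, for $t\le u\le t+(n+2)k$.

*Step 2: survival requires almost all rounds to be neutral.* Suppose $Z_{t+jk}\le-2\theta$ for some $1\le j\le n+1$. During the next $k$ rounds, hostile rounds of mean $-\mu$ replace rounds of mean at least $-\mu$. By calmness and induction, $Z$ stays at most $-2\theta+2\Delta<-\theta$, and the exit dies.

Otherwise each of these $n+1$ windows has score above $-2\theta$. By Step 1, none of their rounds is friendly or has positive mean. By calmness, each contains at most $3\theta/\mu$ hostile rounds. Put $\Lambda=(n+1)k$ and $Y=3(n+1)\theta/\mu$. Survival thus implies the event $\mathcal N$ that all but at most $Y$ of the $\Lambda$ rounds starting at $t$ are neutral.

*Step 3: this event is unlikely.* Condition only on the play before $t$ and on the entries of $\varphi$ in $\Gamma_t$, where $|\Gamma_t|\le M$. Compare with an experiment in which the targets play uniformly at random from round $t$ on, while rounds are still classified by the original rule. For fixed $\varphi$, each sequence of target actions in $\mathcal N$ has true probability at most
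$$m^{-r(\Lambda-Y)}\big(1+O(\theta/k)\big)^{r\Lambda}=e^{O(\theta)}m^{-r\Lambda}.$$
So $\Pr(\mathcal N)$ is at most $e^{O(\theta)}$ times its probability in the uniform experiment. On $\mathcal N$, at most $Y+1$ of the $\Lambda$ answers are incorrect.

Let $\alpha=m^{-d}=\Theta(k^{-1/6})$, and call the last $k$ of the $\Lambda$ rounds *final*. In the uniform experiment we exclude three events.

(i) There are more than $2\alpha\Lambda+d$ queries in all, or fewer than $\alpha k/2$ final queries. After the first $d$ rounds, the query indicators within each residue class modulo $d$ are independent with mean $\alpha$. Chernoff's bound gives probability $e^{-\Omega(k^{5/6}/\ln k)}$.

(ii) Two final contexts coincide. Looking only at player $n$, this has probability at most $k^2m^{-\kappa}$.

(iii) Some final context lies in $\Gamma_t$, and at most $Y+1+2\alpha\Lambda+d=O(k^{5/6})$ answers differ from the copy. Record the differences, modulo $m$, between the answers and the copies. There are $e^{O(k^{5/6}\ln k)}$ possible records. Fix one, together with a final round $u$ and a value for $c_u$. The context specifies $r\kappa$ target actions directly.

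Following the copies backwards, the action of self-agent $i$ in round $v$ specifies that of player $s+1$ in round $v-(s+1-i)\kappa$. This fixes that target's actions in the $s\kappa$ rounds preceding the context, none of which is earlier than $t$. Altogether $n\kappa$ independent uniform actions are specified. The event therefore has probability at most
$$kMm^{-n\kappa}e^{O(k^{5/6}\ln k)}=e^{-\Omega(k^{6/7})}.$$

Outside these events, $\mathcal N$ implies that there are at least $\alpha k/2$ final queries with distinct contexts outside $\Gamma_t$. In the uniform experiment the play is independent of the entries of $\varphi$ outside $\Gamma_t$. Given any play with that many such queries, they are answered correctly independently, each with probability $m^{-s}\le1/2$. As $Y=o(\alpha k)$, the chance of at most $Y+1$ errors is $e^{-\Omega(\alpha k)}$.

The true conditional probability of $\mathcal N$ is thus at most $e^{O(\theta)-\Omega(k^{5/6}/\ln k)}\le e^{-\theta}$. Multiplying by the bound (3) on a low exit proves the lemma. $\square$

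We can now prove the first assertion of the theorem. Let the self-agents always answer correctly. By Lemma 4(a), there is $L_2=e^{I(\theta)+O(\sigma)}$ such that, for $t>L_2$, the interval $[t-L_2,t]$ contains a high time except with probability $e^{-k}$. If it does and $Z_t\le\theta'$, a high exit has followed. By (3) and (1),
$$\Pr(Z_t\le\theta')\le e^{-k}+L_2e^{-I(\theta')}=o(1),$$
because $\sigma=o(k^{11/20})$. The long-run payoff is therefore at least $p-o(1)$. Since payoffs are common, the PO outcome is unique and is at least this good.

For the second assertion, Lemma 5 gives
$$E|\Gamma_T|\le L_1+T\beta^{rk}e^{O(\theta)}=o(M).$$
By Lemma 4(b), there is $L_3=e^{I(\theta')+O(\sigma)}$ such that, for $t>L_3$, the interval $[t-L_3,t]$ contains a low time except with probability $e^{-k}$. If it does and $Z_t>\theta'$, the last such time is followed by a low exit that does not die. Lemma 6 and (1) give, for $L_3<t\le T$,
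$$\Pr(Z_t>\theta')\le e^{-k}+\Pr(|\Gamma_T|>M)+L_3\,e^{-I(\theta)-\Omega(k^{3/5})}=o(1),$$
because $k^{11/20}=o(k^{3/5})$.

Both $L_1$ and $L_3$ are $o(T)$. Together with Lemma 5, this shows that the expected fraction of non-hostile rounds up to $T$ is $o(1)$. The bound is uniform in the self-agents' random choices, so it survives averaging over them, and it then holds for some fixed $\varphi$. A hostile round pays $\lambda$ in conditional expectation. Markov's and Azuma's inequalities complete the proof. $\square$

## 6. CONCLUSIONS AND FUTURE WORK

The time needed to meet Targeted Group Optimality and Safety against trembling opponents grows with their memory at the exact exponential rate $n\ln m+r\ln(1/\beta)$. Every player contributes $\ln m$ by enlarging the window, and every target contributes in addition the Chernoff information of its trembles. The time in Theorem 2 is linear in $D$ up to logarithms, so the lower bound also shows that the exponent in Lemma 2 is best possible.

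We have not optimized the dependence on $\epsilon$ or addressed the computation needed for optimistic planning. The two sides of Theorem 1 still differ by a factor $e^{O(k^{6/7})}$, and we do not know whether this can be made polynomial. Our opponents also use everything they observe. It remains open how the exponent depends on the pattern of observation when each target reacts to only a few players.
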